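\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}

\title{Inefficiency and False Tiers in Mallows-Binomial\\ Maximum Likelihood for Large Panels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Mallows-Binomial model combines rankings and scores in one likelihood, so that neither has to be converted into the other. We ask whether maximizing this likelihood makes full use of the two sources. We study $I$ judges and $J$ objects, with $I\to\infty$, $I=o(J^2)$, smoothly spread qualities, Mallows scale $\beta/J$, and rankings that list a positive fraction of the objects. We determine the smallest asymptotic mean squared error of label-equivariant estimators, for qualities and for ranks, and attain it with a simple conversion method. The joint maximum likelihood estimator (MLE) misses both bounds for every $\beta>0$. For complete rankings, with $\beta\to\infty$ after the panel size, we describe its failure exactly. The estimated qualities collapse onto locally equally spaced tiers that are absent from the truth. Their mean squared error is of order $\beta^{-4/3}/I$, with a constant that we identify, whereas conversion achieves order $\beta^{-2}/I$. The relative efficiency of the MLE for qualities therefore tends to zero as consensus strengthens.
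\end{abstract}

\section{Introduction}

A grant panel may score every proposal and then rank its favorites. A search engine may hold both relevance scores and ordered lists. In such settings an analyst has two noisy views of the same objects. The traditional way to merge them is to convert one data type into the other. \citet{PE22a} argued that conversion can lose information. They introduced the Mallows-Binomial model, in which one vector of qualities determines both the mean scores and the central ranking, and they estimated it by maximum likelihood.

Whether the joint MLE does extract more from the data has remained open. The available theory fixes the objects and lets the number of judges grow. The order is then learned exactly, and each estimated quality has the same limit law as the mean score \citep{PE22b}. In that limit the rankings contribute nothing. To compare ways of combining the two sources, we need a limit in which ranks stay uncertain and both sources stay informative.

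In this paper we let the numbers of judges and objects grow together, under Assumption~\ref{ass} below, and prove three results.
\begin{enumerate}
\item The precisions of rankings and scores add, giving a lower bound on the risk of every label-equivariant estimator. The bound is attained by aggregating the rankings, converting the result into scores, and taking a weighted average with the mean scores (Theorem~\ref{thm:bound}).
\item The joint MLE has strictly larger asymptotic risk, both for qualities and for ranks. Knowing the scale parameter does not repair this, nor does any fixed reweighting of the two likelihood terms (Theorem~\ref{thm:ineff}).
\item For complete rankings, in the further limit of strong consensus, the MLE groups the objects into false tiers. If rankings and scores locate a quality with standard errors $\mathrm{se}_R\ll\mathrm{se}_S$, successive tiers are
\[
4\kappa\,\mathrm{se}_S^{1/3}\,\mathrm{se}_R^{2/3}
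\]
apart, for a universal constant $\kappa\in[0.605,0.708]$. The resulting error exceeds $\mathrm{se}_R$ by an unbounded factor (Theorem~\ref{thm:tiers}).
\end{enumerate}

The cause is the link that defines the model: rankings depend on qualities only through their order. Suppose the fitted qualities have a gap at some place in the ranking. The rankings hardly determine on which side of the gap a nearby object belongs, so each such object can take the side that better fits the noise in its scores. This gain is superlinear in the height of the gap. The likelihood therefore prefers a few large gaps to many small ones.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} states the model and the theorems. Section~\ref{sec:window} reduces estimation to a deterministic variational problem, which Section~\ref{sec:limit} analyzes. Section~\ref{sec:disc} discusses the results. Supporting proofs are in the appendices.

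\section{Related Work}\label{sec:related}

The ranking component of the model is due to \citet{Mallows57}, and its partial-ranking form to \citet{FV86}. \citet{Tang19} studies its MLE as the number of judges grows. We use the scaling $\theta=\beta/J$ of \citet{Starr09}, under which a ranking of many objects has a nondegenerate correlation with the truth. \citet{HM09} study ranks of independent estimates whose means are densely spaced. In the Bradley-Terry-Luce model with many objects, \citet{GSZ23} show that the MLE attains the optimal constant in squared error. We reach the opposite conclusion for the Mallows-Binomial model.

Other methods also combine the two data types. \citet{Su21} and \citet{YSF23} adjust scores by isotonic regression along an author's ranking, and \citet{Xu20} analyze isotonic regression along a noisy ranking. \citet{Liu22} use rankings to refine quantized scores, and \citet{Fageot26} give a joint model for comparisons and ratings. These papers do not determine the efficiency of the Mallows-Binomial MLE.

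Maximum likelihood can fail when the number of parameters grows \citep{NS48}, in particular when it maximizes over class labels \citep{BW78}. Our limit problem fits a monotone curve to a planar distribution, and its instability is related to the saddle-point property of principal curves \citep{DS96}. Periodic minimizers are known in the calculus of variations \citep{Muller93}. The closest example we know is the staircasing of the Perona-Malik functional \citep{GP23}, where a quadratic term competes with a cost for each jump. The last step of our analysis is in that spirit. Here, however, jumps earn a reward, which we must first derive from the random likelihood. We also use the projection of \citet{Hoeffding48} and the standard Le Cam approach to lower bounds \citep{vdV98}.

\section{Rankings and Scores in Large Panels}\label{sec:model}

\subsection{The Mallows-Binomial Model}

Object $u\in\{1,\dots,J\}$ has quality $p_u$, with smaller values better. We represent an ordering by a permutation $\tau$, where $\tau(u)$ is the place of $u$. Let $\tau_0$ be the ordering induced by $p$. Judge $i\in\{1,\dots,I\}$ reports scores $X_{iu}\sim\mathrm{Binomial}(M,p_u)$ and a top-$R$ list $\Pi_i$ with
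\[
P(\Pi_i=\pi)=e^{-\theta d(\pi,\tau_0)}/\psi(\theta),
\]
all independently. A list prefers listed objects to unlisted ones and does not compare two unlisted objects. The distance $d(\pi,\tau)$ counts the strict preferences of $\pi$ that $\tau$ reverses.

Let $A^i_{uv}$ be $1$ if judge $i$ prefers $u$ to $v$, $-1$ if the reverse holds, and $0$ otherwise. Put $S_{uv}=\sum_iA^i_{uv}$ and $Y_u=\sum_iX_{iu}/(IM)$. Up to a constant, the loglikelihood is
\[
\ell(\tau,q,\vartheta)=-\vartheta\sum_id(\Pi_i,\tau)-I\log\psi(\vartheta)-IM\sum_u\KL(Y_u,q_u),
\]
where $\KL$ is the Bernoulli divergence. The MLE $(\hat\tau,\hat p,\hat\theta)$ maximizes $\ell$ over $\tau$, over $\vartheta\in[0,\infty]$, and over $q\in[0,1]^J$ nondecreasing along $\tau$. This is the estimator computed by the exact algorithms of \citet{PE22a}. If several orderings attain the maximum, we choose one uniformly at random.

\begin{assumption}\label{ass}
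Fix $M\ge1$, $\beta>0$, $\rho\in(0,1]$, and a continuously differentiable $g:[0,1]\to(0,1)$ with $g'>0$. Let $I,J\to\infty$ with $I=o(J^2)$, and let
\[
R\ge\rho J,\qquad\theta=\beta/J,\qquad p_u=g(u/J).
\]
\end{assumption}

The number of judges may grow arbitrarily slowly. Rank errors will be of order $J/\sqrt I$, so the condition $I=o(J^2)$ says that they span many places.

We have labeled objects by their true ranks, so that
\begin{equation}\label{eq:kendall}
\sum_i\{d(\Pi_i,\tau)-d(\Pi_i,\tau_0)\}=\sum_{u<v:\ \tau(u)>\tau(v)}S_{uv}.
\end{equation}
Estimators may not use this labeling. We call an estimator \emph{equivariant} if permuting the labels in the data permutes its output in the same way, in distribution if it is randomized. The MLE is equivariant.

Let $3s_J(x)^2$ be the probability that a judge lists at least one of the three objects nearest to $xJ$. For complete rankings, $s_J^2=1/3$. In general these functions are bounded away from zero and asymptotically equicontinuous (Appendix~\ref{app:prelim}). Passing to a subsequence if necessary, we suppose that they converge uniformly to a continuous function $s$. Define
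\[
\sigma_S(x)^2=\frac{g(x)(1-g(x))}{M},\qquad
\sigma_R(x)=\frac{g'(x)}{\beta s(x)},\qquad
V(x)=\bigl(\sigma_S(x)^{-2}+\sigma_R(x)^{-2}\bigr)^{-1}.
\]
The standard errors in the introduction are $\sigma_S/\sqrt I$ and $\sigma_R/\sqrt I$. For estimates $q$ of the qualities and $T$ of the ranks, define the risks and benchmarks
\[
\cR_p(q)=\frac IJ\sum_u\E(q_u-p_u)^2,\quad
\cR_\tau(T)=\frac I{J^3}\sum_u\E(T_u-u)^2,\quad
\cB_p=\int_0^1V,\quad\cB_\tau=\int_0^1\frac V{g'^2}.
\]

\subsection{Statistical Properties}

\subsubsection{Efficiency of Conversion}

Following \citet{Copeland51}, order the objects by their numbers of majority defeats, $\#\{v:S_{uv}<0\}$, with ties broken at random. Let $T_u$ be the place of $u$. Its \emph{converted score} is
\[
\check p_u=Y_{(T_u)},
\]
the $T_u$th smallest mean score. This is the conversion in the \emph{Converted Scores} baseline of \citet{PE22a}, applied after aggregation instead of judge by judge.

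Next, cut the ordering $T$ into $\lfloor I^{1/4}\rfloor$ consecutive groups of nearly equal size. With sums taken over the group containing $u$, set
\[
w_u=\min\Bigl\{1,\ \frac{\sum_vY_v(1-Y_v)}{IM\sum_v(Y_v-\check p_v)^2}\Bigr\},\qquad
\tilde p_u=w_u\check p_u+(1-w_u)Y_u,
\]
with $w_u=1$ if the denominator vanishes. The weight is of the type introduced by \citet{JS61}. Let $\tilde\tau$ order the objects by $\tilde p$, with ties broken at random. The computation takes $O(IJ^2)$ operations and uses neither $\beta$ nor $g$.

\begin{theorem}\label{thm:bound}
Suppose Assumption~\ref{ass} holds.
\begin{itemize}
\item[(a)] All equivariant estimators, including those that know $\beta$ and $g$, satisfy $\liminf\cR_p\ge\cB_p$ and $\liminf\cR_\tau\ge\cB_\tau$.
\item[(b)] We have $\cR_p(\tilde p)\to\cB_p$ and $\cR_\tau(\tilde\tau)\to\cB_\tau$. Moreover, $\cR_p(\check p)\to\int_0^1\sigma_R^2$.
\end{itemize}
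\end{theorem}

The proof is in Appendix~\ref{app:bound}.

\subsubsection{Inefficiency of the MLE}

\begin{theorem}\label{thm:ineff}
Under Assumption~\ref{ass},
\[
\liminf\cR_p(\hat p)>\cB_p\qquad\text{and}\qquad\liminf\cR_\tau(\hat\tau)>\cB_\tau.
\]
The same holds if $\ell$ is maximized with $\vartheta$ held at $\gamma\theta$, for any fixed $\gamma>0$.
\end{theorem}

\subsubsection{False Tiers}

Let $\xi,\xi'$ be independent standard normal variables, and define
\begin{equation}\label{eq:kappa}
\kappa=\sup_\chi\frac{\E[\xi\chi(\xi)]}{(\E|\chi(\xi)-\chi(\xi')|^3)^{1/3}},
\end{equation}
over nonconstant $\chi(\xi)\in L^3$. Taking $\chi(\xi)=\xi$ gives $\kappa\ge\pi^{1/6}/2$. The denominator is at least $\sqrt2\,\mathrm{sd}(\chi(\xi))$, so $\kappa\le1/\sqrt2$. Put
\[
\delta(x)=4\kappa\,\sigma_S(x)^{1/3}\sigma_R(x)^{2/3}.
\]

\begin{theorem}\label{thm:tiers}
Suppose Assumption~\ref{ass} holds with $R=J$. Keep $M$ and $g$ fixed.
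\begin{itemize}
\item[(a)] Let
\[
\mathcal T(\beta)=\int_0^1\frac{\delta^2}{12}
=\frac{4\kappa^2}{3^{1/3}\beta^{4/3}}\int_0^1\Bigl(\frac{g(1-g)}M\Bigr)^{1/3}g'^{\,4/3}.
\]
Then $\lim_{\beta\to\infty}\limsup_{J\to\infty}|\cR_p(\hat p)/\mathcal T(\beta)-1|=0$.
\item[(b)] Let $\hat p_{(1)}\le\dots\le\hat p_{(J)}$ be the sorted estimates. Draw $j$ uniformly from $\{1,\dots,J\}$, and put $\delta_j=\delta(j/J)/\sqrt I$ and $n_j=J\delta_j/g'(j/J)$. For all $\varphi,\varepsilon>0$,
\[
\lim_{\beta\to\infty}\liminf_{J\to\infty}
P\Bigl(\frac{\hat p_{(j+\lfloor\varphi n_j\rfloor)}-\hat p_{(j)}}{\delta_j}
\text{ is within }\varepsilon\text{ of }\lfloor\varphi\rfloor\text{ or }\lceil\varphi\rceil\Bigr)=1.
\]
An index above $J$ counts as a failure.
\end{itemize}
\end{theorem}

For the true qualities, the ratio in (b) tends to $\varphi$. For the MLE it is nearly an integer. Thus the MLE replaces a smooth profile by a staircase with steps of height $\delta_j$ and about $n_j$ objects on each step. Its risk is that of rounding to this grid.

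By Theorem~\ref{thm:bound}, the converted scores alone have limiting risk $3\beta^{-2}\int g'^2$. The risk of the MLE is larger by a factor of order $\beta^{2/3}$.

\section{Estimation in a Window}\label{sec:window}

\subsection{Preliminaries}

Fix $x\in(0,1)$ and put
\[
k=\lfloor xJ\rfloor,\qquad L=\frac J{\beta s(x)\sqrt I},\qquad
\sigma=\frac{\sigma_S(x)}{\sqrt I},\qquad a=\frac{\sigma_R(x)}{\sigma_S(x)}.
\]
Then $L\to\infty$ and $L=o(J)$. Moving $L$ places changes the quality by $(a+o(1))\sigma$. A \emph{window} of length $b\ge1$ is a set $U=\{k+1,\dots,k+n\}$ with $n/L\to b$. We always let $J\to\infty$ before $b\to\infty$. In this section and the appendices, constants $c,C$ may depend on $M,\beta,\rho,g,\gamma$, but not on $x$, $b$ or $J$.

Let $W_{uv}=\theta LS_{uv}=S_{uv}/(s(x)\sqrt I)$. For $u,v\in U$, define
\begin{gather*}
t_u=\frac{b(u-k)}n,\qquad\xi_u=\frac{Y_u-p_u}\sigma,\qquad
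Z_u=\frac1n\sum_{w\in U}(W_{wu}-\E W_{wu}),\\
N_{uv}=W_{uv}-\E W_{uv}-(Z_v-Z_u),\qquad r_u=t_u+Z_u,\qquad
\Delta_u=\frac{Z_u+a\xi_u}{1+a^2}.
\end{gather*}
Here $t_u$ is the true position, $r_u$ is the position suggested by the rankings, and $\Delta_u$ is the error of the best combination of both sources. Let $\mu$ be the product of Lebesgue measure on $[0,b]$ and two standard normal laws. The next two lemmas are proved in Appendix~\ref{app:prelim}.

\begin{lemma}\label{lem:gauss}
\begin{itemize}
\item[(i)] For all $1\le u<v\le J$, we have $\E W_{uv}\ge c(v-u)/L$. The variables $W_{uv}-\E W_{uv}$, $Z_u$, $\xi_u$ and $N_{uv}$ are uniformly sub-Gaussian.
\item[(ii)] Uniformly over indices in $U$, we have $\E W_{uv}=t_v-t_u+o(1)$, and any fixed number of distinct variables among $Z_u$, $\xi_u$, $N_{uv}$ $(u<v)$ are asymptotically independent centered normals. The variances of $Z_u$ and $\xi_u$ tend to one. Those of the $N_{uv}$ agree up to $o(1)$.
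\item[(iii)] The measure with mass $1/L$ at each $(t_u,Z_u,\xi_u)$ converges to $\mu$ in probability, as do all its moments.
\item[(iv)] Uniformly over orderings $\tau$ of $U$, up to a term not depending on $\tau$,
\[
\sum_{u<v:\ \tau(u)>\tau(v)}W_{uv}=\sum_{u,v:\ \tau(u)>\tau(v)}(r_v-r_u)_++o_P(L^2).
\]
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:theta}
For every $\varepsilon>0$, $P(|\hat\theta/\theta-1|>\varepsilon)=o(1/I)$.
\end{lemma}

To cover both cases of Theorem~\ref{thm:ineff}, we also write $\hat\theta$ for the fixed value $\gamma\theta$, and we set $\gamma=1$ for the MLE. The event $\mathcal G=\{\gamma/2\le\hat\theta/\theta\le2\gamma\}$ has probability $1-o(1/I)$. Its complement contributes $o(1)$ to $\cR_p(\hat p)$.

The next lemma, proved in Appendix~\ref{app:bound}, shows that any departure from $\Delta_u$ adds to the risk.

\begin{lemma}\label{lem:info}
Let $\eta_u=(q_u-p_u)/(a\sigma)$ for an equivariant quality estimator, or $\eta_u=(T_u-u)/L$ for an equivariant rank estimator. Then
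\[
\liminf_{b\to\infty}\liminf_{J\to\infty}\frac1n\sum_{u\in U}
\E\bigl[\eta_u^2-\min\{(\eta_u-\Delta_u)^2,1\}\bigr]\ge\frac1{1+a^2}.
\]
\end{lemma}

To pass from windows to risks, take $n=\lceil b_0J/\sqrt I\rceil$ at every $x$, so that $b=b_0\beta s(x)$. Every object lies in at most $n$ of these windows, and in exactly $n$ unless it is within $n$ places of an end. Therefore
\begin{equation}\label{eq:average}
\cR_p\ge\int_0^{1-n/J}\sigma_R(x)^2\,\frac1n\sum_{u\in U}\E\eta_u^2\,dx,
\end{equation}
with equality apart from the contribution of those end objects. The same holds for $\cR_\tau$ with weight $\sigma_R^2/g'^2$.

\subsection{Localization}

Split the objects into those before $U$, those in $U$, and those after $U$. Assign to these classes the intervals $[0,p_k]$, $[p_k,p_{k+n}]$ and $[p_{k+n},1]$, where $p_0=g(0)$. Write $\mathcal I_u$ for the interval assigned to $u$.

Let $\tau^\circ$ place the three classes in their true order and follow $\hat\tau$ within each class. Let $p_u^\circ$ be the projection of $\hat p_u$ onto $\mathcal I_u$. Then $p^\circ$ is nondecreasing along $\tau^\circ$. The cost of this modification does not grow with the length of the window.

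\begin{lemma}\label{lem:local}
There is a random variable $B_J\ge0$ with $\E B_J^2\le C$ such that, on $\mathcal G$,
\begin{gather}
\ell(\tau^\circ,p^\circ,\hat\theta)\ge\ell(\hat\tau,\hat p,\hat\theta)-LB_J,\label{eq:near}\\
\sum_{u=1}^J(\hat p_u-p_u^\circ)^2\le C\sigma^2LB_J,\qquad
\sum_{u\in U}|\hat\tau(u)-\tau^\circ(u)|\le CL^2(1+B_J).\label{eq:close}
\end{gather}
\end{lemma}

\begin{proof}
Let $\mathcal P$ be the set of pairs $u<v$ in different classes, and let $\hat{\mathcal P}$ contain those that $\hat\tau$ reverses. By \eqref{eq:kendall} and Lemma~\ref{lem:gauss}(i), the ranking term changes by
\[
\hat\theta\sum_{\hat{\mathcal P}}S_{uv}\ge
\frac c{L^2}\sum_{\hat{\mathcal P}}(v-u)-\frac CL\sum_{\mathcal P}\bigl(\tfrac12\E W_{uv}-W_{uv}\bigr)_+.
\]
The function $q\mapsto\KL(Y,q)$ has derivative $(q-Y)/(q(1-q))$ and second derivative at least one. If $p_u^\circ\ne\hat p_u$, then $p_u^\circ$ is $p_k$ or $p_{k+n}$, and expanding at that point gives
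\[
\KL(Y_u,\hat p_u)-\KL(Y_u,p_u^\circ)\ge\tfrac14(\hat p_u-p_u^\circ)^2-C\operatorname{dist}(Y_u,\mathcal I_u)^2.
\]
Define
\[
B_J=\frac C{L^2}\sum_{\mathcal P}\bigl(\tfrac12\E W_{uv}-W_{uv}\bigr)_++\frac{CIM}L\sum_u\operatorname{dist}(Y_u,\mathcal I_u)^2.
\]
A summand of the first sum has $L^2$ norm at most $Ce^{-c(v-u)^2/L^2}$, and at most $2m$ pairs in $\mathcal P$ have $v-u=m$. If $u$ is $m$ places from the nearer end of $U$, then $I\operatorname{dist}(Y_u,\mathcal I_u)^2$ has $L^2$ norm at most $Ce^{-cm^2/L^2}$. Hence $\E B_J^2\le C$.

Adding the two inequalities and using maximality,
\[
0\ge\ell(\tau^\circ,p^\circ,\hat\theta)-\ell(\hat\tau,\hat p,\hat\theta)
\ge\frac c{L^2}\sum_{\hat{\mathcal P}}(v-u)+\frac{IM}4\sum_u(\hat p_u-p_u^\circ)^2-LB_J.
\]
This gives \eqref{eq:near} and the first part of \eqref{eq:close}. At most $2L^2$ pairs in $\mathcal P$ have $v-u\le L$, so it also gives $|\hat{\mathcal P}|\le CL^2(1+B_J)$. Finally, $|\hat\tau(u)-\tau^\circ(u)|$ is at most the number of pairs in $\hat{\mathcal P}$ containing $u$.
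\end{proof}

The proof applies to any block of consecutive objects, including blocks at the two ends. In a block of order $L$ objects, $|p_u^\circ-p_u|\le C\sigma$. Cutting any window into such blocks and using \eqref{eq:close} gives
\begin{equation}\label{eq:ui}
\E\Bigl[\one_{\mathcal G}\Bigl(\frac1n\sum_{u\in U}\frac{(\hat p_u-p_u)^2}{\sigma^2}\Bigr)^2\Bigr]\le C.
\end{equation}

\subsection{The Limit Problem}

For a point $(t,Z,\xi)$, write $r=t+Z$ and $y=at+\xi$. In double integrals, primes refer to the second point.

\begin{definition}
A \emph{fit} consists of a nondecreasing $G:[0,b]\to[0,ab]$ and a measure $\nu$ on $(t,Z,\xi,z)$, under which $(t,Z,\xi)$ has marginal $\mu$ and $z$ has Lebesgue marginal on $[0,b]$. We call $z$ the position and $h=G(z)$ the level. The \emph{energy} of the fit is
\[
\cE=\gamma K+\int(y-h)^2d\nu,\qquad K=2\iint(r'-r)_+\one\{z>z'\}\,d\nu\,d\nu'.
\]
A \emph{rule} is an almost everywhere continuous function $f(t,Z,\xi)$ taking finitely many values in $[0,ab]$. Its energy is
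\[
\cE(f)=2\gamma\iint(r'-r)_+\one\{f>f'\}\,d\mu\,d\mu'+\int(y-f)^2d\mu.
\]
A fit is \emph{$B$-optimal} if $\cE\le\cE(f)+2B$ for every rule $f$.
\end{definition}

For $u\in U$, put $z_u=b(\tau^\circ(u)-k)/n$ and $h_u=(p_u^\circ-p_k)/\sigma$. Let $G_J$ be the nondecreasing step function with $G_J(z_u)=h_u$.

\begin{lemma}\label{lem:reduce}
Fix $x,b,B$. There are events $\Omega_J\subset\mathcal G$ with $P(\Omega_J)\to1$ and the following property. Every sequence of outcomes in $\Omega_J\cap\{B_J\le B\}$, with $J\to\infty$, has a subsequence along which the measure with mass $1/L$ at each $(t_u,Z_u,\xi_u,z_u,h_u)$ converges weakly to a $B$-optimal fit. Along it, $G_J\to G$ at the continuity points of $G$ in $(0,b)$.
\end{lemma}

\begin{proof}
Choose $\Omega_J$ so that $\hat\theta/\theta\to\gamma$ and the convergences in Lemma~\ref{lem:gauss}(iii) and (iv) hold uniformly on it. Uniformly over bounded $h$,
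\[
2IM\{\KL(Y_u,p_k+\sigma h)-\KL(Y_u,p_k)\}=(y_u-h)^2-y_u^2+o(1)(1+|y_u|),
\]
where $y_u=at_u+\xi_u$. Consider parameters obtained from $(\tau^\circ,p^\circ)$ by reordering $U$ and changing its qualities within $[p_k,p_{k+n}]$. For these, $-2\ell/L$ equals, up to a constant and a uniform $o(1)$,
\begin{equation}\label{eq:discrete}
\frac{2\gamma}{L^2}\sum_{u,v\in U}(r_v-r_u)_+\one\{z_u>z_v\}+\frac1L\sum_{u\in U}(y_u-h_u)^2.
\end{equation}
Tightness and Helly's selection theorem give a subsequence converging to a fit. Since $z$ has no atoms and the moments converge, \eqref{eq:discrete} converges to its energy.

Given a rule $f$, assign level $f(t_u,Z_u,\xi_u)$ to $u$, multiplied by a common factor $1-o(1)$ to stay in the allowed interval. Order $U$ by level, and within a level by $r_u$. This choice is feasible, and \eqref{eq:discrete} tends to $\cE(f)$. Now apply \eqref{eq:near}.
\end{proof}

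In particular, suppose the integral of a bounded continuous function satisfies a strict inequality for every $B$-optimal fit. Then its empirical version satisfies the same inequality on $\Omega_J\cap\{B_J\le B\}$ for all large $J$.

\section{Analysis of the Limit Problem}\label{sec:limit}

Let $\bar r$ be the increasing function of $r$ that has Lebesgue marginal on $[0,b]$. It is the expectation, over an independent standard normal $Z'$, of $r-Z'$ clipped to $[0,b]$. Gaussian tails therefore give $\int(r-\bar r)^2d\mu\le C$, uniformly in $b$.

Since $2(r'-r)_+=|r'-r|+(r'-r)$, the cost $K$ equals a constant minus $2\int rz\,d\nu$. It vanishes when $z=\bar r$. Replacing $r$ by $\bar r$ can only lower it, because $r\mapsto\bar r$ is an increasing contraction. Hence
\begin{equation}\label{eq:K}
K=\int(z-r)^2d\nu-\int(\bar r-r)^2d\mu,\qquad K\ge\int(z-\bar r)^2d\nu.
\end{equation}

\subsection{Rounding Rules}

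All our upper bounds on the energy come from one family of rules.

\begin{lemma}\label{lem:round}
Let $d>0$, and let $H(Z,\xi)$ be continuous with at most linear growth. Let $f$ round $a(t+H)$ to the nearest multiple of $d$ and clip the result to $[0,ab]$. Put $X=(H-Z)-(H'-Z')$, where primes denote an independent copy. Then
\[
\limsup_{b\to\infty}\frac{\cE(f)}b\le\frac{d^2}{12}+\E(\xi-aH)^2+2\gamma\,\E\int_0^\infty(X-u)_+\min\{au/d,1\}\,du.
\]
\end{lemma}

\begin{proof}
First let $t$ range over the whole line and omit the clipping. Over one period, the rounding error is uniform on $[-d/2,d/2]$ and independent of $(Z,\xi)$. This gives the first two terms.

If two points satisfy $(t+H)-(t'+H')=u>0$, then $r'-r=X-u$. They receive different levels for a fraction $\min\{au/d,1\}$ of the period. This gives the last term.

Restricting to $[0,b]$ and clipping can only remove pairs with $f>f'$. Clipping acts only when $t$ is within $|H|+d/a$ of an end, so it changes the squared error by $O(1)$.
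\end{proof}

\subsection{The Efficient Fit Is Not Optimal}

Define the efficient position and its residual by
\[
e=t+\frac{Z+a\xi}{1+a^2},\qquad\zeta=\frac{\xi-aZ}{1+a^2}.
\]
Then $\zeta$ is independent of $(t,e)$, and $r=e-a\zeta$, $y=ae+\zeta$.

\begin{proposition}\label{prop:unstable}
For all $a,\gamma>0$ there is $c_0>0$ with the following property. For every $B$ and all sufficiently large $b$, every $B$-optimal fit satisfies
\[
\int\min\{(z-e)^2,1\}\,d\nu>c_0b,\qquad\int\min\{(h/a-e)^2,1\}\,d\nu>c_0b.
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:round} with $H=e-t$. Then $\xi-aH=\zeta$ and $X=a(\zeta-\zeta')$, and the bound equals
\[
(1+\gamma a^2)\E\zeta^2+\frac{d^2}{12}-2\gamma\,\E\int_0^{d/a}(X-u)_+(1-au/d)\,du.
\]
The subtracted term is of exact order $d$ as $d\to0$. For a suitable $d$, the bound is therefore $(1+\gamma a^2)\E\zeta^2-c_1$ with $c_1>0$.

Suppose the proposition fails. Then there are $B$-optimal fits, with $b\to\infty$ and $B/b\to0$, along which $z-e$ or $h-ae$ tends to zero in probability under $\nu/b$. Write $\langle\cdot\rangle$ for expectation under $\nu/b$. Expanding the energy by \eqref{eq:K} gives
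\begin{equation}\label{eq:excess}
\gamma\langle(z-e)^2\rangle+\langle(h-ae)^2\rangle+2\gamma a\langle\zeta(z-e)\rangle-2\langle\zeta(h-ae)\rangle\le-c_1+o(1).
\end{equation}
In particular, $z-e$ and $h-ae$ are bounded in $L^2$. Define $\bar e$ from $e$ as $\bar r$ was defined from $r$. Then $\bar e$ is uniform on $[0,b]$ and $\langle(e-\bar e)^2\rangle\to0$.

The monotone coupling minimizes $L^1$ distance, so $\langle|G(z)-az|\rangle\le\langle|h-a\bar e|\rangle$. Thus $a\langle|z-\bar e|\rangle\le2\langle|h-a\bar e|\rangle$. In either case, then, $z-e\to0$ in probability. Together with the $L^2$ bound, this gives $\langle\zeta(z-e)\rangle\to0$.

By independence, $\langle\zeta(h-ae)\rangle=\langle\zeta(G(z)-G(\bar e))\rangle$. The difference $G(z)-G(\bar e)$ is bounded in $L^2$, since $G(\bar e)-a\bar e$ has the same law as $G(z)-az$. Extend $G$ by constants outside $[0,b]$. On the event $|z-\bar e|\le\varepsilon$, the difference is at most $G(\bar e+\varepsilon)-G(\bar e-\varepsilon)$ in absolute value, and this has mean at most $2a\varepsilon$. So the difference tends to zero in probability. Both cross terms in \eqref{eq:excess} therefore vanish in the limit, which is a contradiction.
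\end{proof}

\subsection{Optimal Fits Are Staircases}

\begin{proposition}\label{prop:stairs}
Let $\gamma=1$ and $d_*=4\kappa a^{2/3}$. For all $\varphi,\varepsilon>0$ there is $a_0>0$ with the following property. For $a<a_0$, every $B$, and all sufficiently large $b$, every $B$-optimal fit satisfies:
\begin{itemize}
\item[(a)] $Q=\int(h-at)^2d\nu$ lies strictly between $(1-\varepsilon)bd_*^2/12$ and $(1+\varepsilon)bd_*^2/12$;
\item[(b)] outside a set of $z\in[0,b]$ of measure $\varepsilon b$, the ratio $\{G(z+\varphi d_*/a)-G(z)\}/d_*$ is within $\varepsilon$ of $\lfloor\varphi\rfloor$ or $\lceil\varphi\rceil$.
\end{itemize}
\end{proposition}

\begin{proof}
In this proof, $C$ is an absolute constant and $o(1)$ refers to $a\to0$, with $b$ sufficiently large in terms of $a$ and $B$. Put $\Gamma=\frac83\kappa^{3/2}$, so that $\Gamma a=d_*^{3/2}/3$. Since $\xi$ is centered and independent of $(t,\bar r)$,
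\begin{equation}\label{eq:split}
\cE-b=K+Q-2\int\xi\{G(z)-G(\bar r)\}\,d\nu.
\end{equation}

\emph{Step 1: upper bound.} Bounded continuous functions are dense in $L^3$. So for any $\kappa'<\kappa$ there is such a function $\chi$ with $\E|\chi(\xi)-\chi(\xi')|^3=1$ and $\E[\xi\chi(\xi)]\ge\kappa'$. Apply Lemma~\ref{lem:round} with $d=d_*$ and $H=Z+m\chi(\xi)$, where $m=2\sqrt{\kappa d_*}$. Bounding the minimum by $au/d_*$, the energy per unit length is at most
\[
1+\frac{d_*^2}{12}-2a\kappa'm+\frac{am^3}{6d_*}+a^2(1+m^2\E\chi^2).
\]
We have $2a\kappa m=d_*^2/2$, $am^3/(6d_*)=d_*^2/6$ and $a^2=o(d_*^2)$. Since $\kappa'$ is arbitrary,
\begin{equation}\label{eq:upper}
\cE-b\le(-\tfrac14+o(1))\,bd_*^2.
\end{equation}

\emph{Step 2: the gain at one cut.} Let $D=a^{-1/9}$. For $c\in[0,b]$, restrict $\nu$ to the points with $|\bar r-c|\le D$, and on this restriction define
\[
F_c=\int\xi\,\one\{z>c\}\,d\nu,\qquad
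K_c=2\iint(\bar r'-\bar r)_+\one\{z>c\ge z'\}\,d\nu\,d\nu'.
\]
Given $\xi$, the variable $\bar r$ has Lebesgue measure on an interval that does not depend on $\xi$. Let $\chi_c(\xi)$ be the conditional mass of $\{z>c\}$. Then $F_c=\E[\xi\chi_c(\xi)]$.

Fix $\xi$ and $\xi'$. The kernel $(\bar r'-\bar r)_+$ decreases in $\bar r$ and increases in $\bar r'$. Its integral is therefore smallest when the mass with $z>c$ fills the right end of the interval and the mass with $z'\le c$ fills the left end. These two pieces overlap in length $(\chi_c(\xi)-\chi_c(\xi'))_+$, and the integral is one sixth of the cube of that length. By \eqref{eq:kappa},
\[
K_c\ge\tfrac16\E|\chi_c(\xi)-\chi_c(\xi')|^3,\qquad F_c\le\kappa(6K_c)^{1/3}.
\]
Maximizing $2\kappa\omega m-\lambda m^3/6$ over $m\ge0$ now gives, for all $\omega,\lambda>0$,
\begin{equation}\label{eq:cut}
2F_c\le\lambda K_c/\omega+\Gamma\sqrt{\omega/\lambda}.
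\end{equation}

\emph{Step 3: summing over cuts.} Let $dG$ be the Stieltjes measure of $G$, with atoms added at $0$ and $b$ so that it runs from level $0$ to level $ab$. Put $\omega(c)=dG([c-2D,c+2D])$.

A given pair of points contributes to $K_c$ only for $c\in[\bar r-D,\bar r+D]$. For these $c$, the value $\omega(c)$ is at least the $dG$-mass of that interval. Therefore
\begin{equation}\label{eq:share}
\int\frac{K_c}{\omega(c)}\,dG(c)\le K.
\end{equation}
Almost everywhere, $G(z)-G(\bar r)=\int(\one\{z>c\}-\one\{\bar r>c\})\,dG(c)$. The cuts with $|\bar r-c|\le D$ contribute $\int F_c\,dG(c)$ to the integral in \eqref{eq:split}. The other cuts contribute only on the set $\{|z-\bar r|>D\}$, which has mass at most $K/D^2$ by \eqref{eq:K}. Splitting according to whether $\xi^2\le D$, we get, for small $a$,
\[
\int_{|z-\bar r|>D}\xi^2d\nu\le K/D+Cbe^{-D/4}\le(K+a^2b)/D.
\]
Let $Q_0=\int_0^b(G(z)-az)^2dz$. Both $z$ and $\bar r$ have Lebesgue marginal, so $G(z)-G(\bar r)$ has $L^2(\nu)$ norm at most $2\sqrt{Q_0}+a\sqrt K$. By the Cauchy-Schwarz inequality, the other cuts contribute at most $CD^{-1/2}(Q_0+K+a^2b)$. We also have
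\begin{equation}\label{eq:QQ}
|\sqrt Q-\sqrt{Q_0}|\le a\|z-t\|_{L^2(\nu)}\le a(\sqrt K+C\sqrt b).
\end{equation}
With $\alpha=D^{-1/4}$, this implies $Q\ge(1-\alpha)Q_0-Ca^2(K+b)/\alpha$. Use \eqref{eq:cut} with $\lambda=1-\alpha$ and $\omega=\omega(c)$, and then \eqref{eq:share}. Equation \eqref{eq:split} becomes
\begin{equation}\label{eq:lower}
\cE-b\ge\frac\alpha2K+(1-o(1))Q_0-(1+o(1))\Gamma\int\sqrt\omega\,dG-o(bd_*^2).
\end{equation}

\emph{Step 4: the cost of the gaps.} Divide the line into cells of length $D^2=a^{-2/9}$. Cell $j$ has midpoint $c_j$ and $dG$-mass $d_j$. If the grid is shifted uniformly at random, $[c-2D,c+2D]$ lies in one cell with probability $1-4/D$. Some shift therefore satisfies
\begin{equation}\label{eq:shift}
\sum_jd_j^{3/2}\ge(1-4/D)\int\sqrt\omega\,dG.
\end{equation}

Complete the graph of $G$ by vertical segments, to obtain a curve of points $(z,v)$ from $(0,0)$ to $(b,ab)$. Along this curve, $\int(v-az)^2\,d(v-az)=0$. Thus
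\[
aQ_0=\int_0^{ab}(v-aG^{-1}(v))^2dv.
\]
The levels $v$ with $G^{-1}(v)$ in cell $j$ form an interval of length $d_j$. Call its midpoint $m_j$. On this interval, $aG^{-1}(v)$ differs from $ac_j$ by at most $aD^2=o(d_*)$. Define
\[
\pi_j=\frac{d_j}{ab},\qquad x_j=\frac{d_j}{d_*},\qquad u_j=\frac{m_j-ac_j}{d_*},\qquad
\Lambda=\sum_j\pi_j\Bigl(\frac{x_j^2}{12}+u_j^2\Bigr).
\]
Then $\sum_j\pi_j=1$, and the triangle inequality in $L^2$ gives
\begin{equation}\label{eq:Q0}
\sqrt{Q_0/(bd_*^2)}=\sqrt\Lambda+o(1).
\end{equation}
Combining \eqref{eq:upper} with \eqref{eq:lower}--\eqref{eq:Q0} and dividing by $bd_*^2$,
\[
\frac{\alpha K}{2bd_*^2}+(1-o(1))\Lambda-\frac{1+o(1)}3\sum_j\pi_j\sqrt{x_j}\le-\frac14+o(1).
\]
Since $\sum_j\pi_j\sqrt{x_j}\le(12\Lambda)^{1/4}$, the quantity $\Lambda$ is bounded. For $x\ge0$,
\[
x^2-4\sqrt x+3=(\sqrt x-1)^2(x+2\sqrt x+3)\ge(x-1)^2.
\]
We conclude that
\begin{equation}\label{eq:rigid}
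\frac{\alpha K}{2bd_*^2}+\sum_j\pi_j\Bigl(\frac{(x_j-1)^2}{12}+u_j^2\Bigr)=o(1).
\end{equation}
Hence $\Lambda\to1/12$ and $K=o(b)$. Part (a) follows from \eqref{eq:QQ} and \eqref{eq:Q0}.

\emph{Step 5: the shape.} Measure levels in units of $d_*$ and positions in units of $d_*/a$. Both then range over $[0,b']$, where $b'=ab/d_*\to\infty$, and the cells have length $o(1)$. Fix a small $\varepsilon'>0$, and call cell $j$ \emph{good} if $|x_j-1|+|u_j|\le\varepsilon'$. By \eqref{eq:rigid}, the level intervals of the other cells have total length $o(b')$.

Draw $z$ uniformly from $[0,b']$. By Markov's inequality, with probability $1-o(1)$ the level intervals of good cells cover $[z-3,z+\varphi+3]$ up to measure $\varepsilon'$. In that case their endpoints there lie within $O_\varphi(\varepsilon')$ of consecutive points of some lattice $v_0+\mathbb Z$. The cells themselves lie within $O_\varphi(\varepsilon')$ of the midpoints between those lattice points.

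Between two consecutive good cells, $G$ takes values in the short gap between their level intervals. Thus, on $[z,z+\varphi]$, the function $G$ rounds its argument to the nearest lattice point with error $O_\varphi(\varepsilon')$, except within $O_\varphi(\varepsilon')$ of a good cell. There are at most $b'/(1-\varepsilon')$ good cells, so the exception affects $z$ or $z+\varphi$ with probability $O_\varphi(\varepsilon')$. The lattice points nearest to $z$ and $z+\varphi$ differ by $\lfloor\varphi\rfloor$ or $\lceil\varphi\rceil$. Taking $\varepsilon'$ small proves (b).
\end{proof}

\subsection{Consequences for the MLE}

\begin{proof}[Proof of Theorem~\ref{thm:ineff}]
Fix $x$ and take $c_0$ from Proposition~\ref{prop:unstable}. Choose $B$, independently of $b$, such that $P(B_J>B)\le1/4$. For large $b$, Lemma~\ref{lem:reduce} shows that the window averages of
\[
\min\{(z_u-t_u-\Delta_u)^2,1\}\qquad\text{and}\qquad\min\{(h_u/a-t_u-\Delta_u)^2,1\}
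\]
exceed $c_0/2$ on $\Omega_J\cap\{B_J\le B\}$ for all large $J$. This event eventually has probability at least $1/2$.

On it, by \eqref{eq:close}, replacing $(\tau^\circ,p^\circ)$ by $(\hat\tau,\hat p)$ changes the two averages by $O(b^{-1/2})$. After the replacement, $z_u-t_u$ and $h_u/a-t_u$ are the normalized errors $\eta_u$ of Lemma~\ref{lem:info}, up to $o(1)$. That lemma gives, for ranks and for qualities,
\[
\liminf_{b\to\infty}\liminf_{J\to\infty}\frac1n\sum_{u\in U}\E\eta_u^2\ge\frac1{1+a^2}+\frac{c_0}4.
\]
The excess is positive at every $x$, and $\sigma_R^2/(1+a^2)=V$. Apply Fatou's lemma to \eqref{eq:average}, first in $J$ and then in $b_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tiers}]
For complete rankings, $a(x)=O(1/\beta)$ uniformly in $x$. Fix $\varphi$ and $\varepsilon$, and then fix $\beta$ so large that $a(x)<a_0$ for all $x$. Note that $\sigma_S(x)d_*=\delta(x)$.

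(a) By Proposition~\ref{prop:stairs}(a), Lemma~\ref{lem:reduce} and \eqref{eq:close}, the window average of $(\hat p_u-p_u)^2/\sigma^2$ lies within a factor $1\pm2\varepsilon$ of $d_*^2/12$ on $\Omega_J\cap\{B_J\le B\}$, once $b$ and then $J$ are large. This event has probability at least $1-C/B^2-o(1)$. By \eqref{eq:ui} and Lemma~\ref{lem:theta}, its complement contributes at most $C/B+o(1)$ to the expected average.

The bound \eqref{eq:ui} also dominates the integrand in \eqref{eq:average} and makes the end objects negligible. Let $J$, $b_0$ and $B$ tend to infinity in that order, using Fatou's lemma in both directions. All limit points of $\cR_p(\hat p)$ then lie within a factor $1\pm2\varepsilon$ of $\int\delta^2/12$.

(b) For $j\in U$ we have $\delta_j\sim\sigma d_*$ and $n_j\sim Ld_*/a$. The sorted values of $p^\circ$ in the places belonging to $U$ are given by $p_k+\sigma G_J$. By Proposition~\ref{prop:stairs}(b) and Lemma~\ref{lem:reduce}, on the same event they have the required property with tolerance $2\varepsilon$, for all but a fraction $2\varepsilon$ of $j\in U$.

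Sorting does not increase Euclidean distance. So by \eqref{eq:close}, the number of places with $|\hat p_{(j)}-p^\circ_{(j)}|>\varepsilon\sigma d_*$ is at most $CBL/(\varepsilon d_*)^2$. This is a vanishing fraction of $n$ as $b\to\infty$. Average over $x$ and take limits as in (a). Since $\varepsilon$ was arbitrary, the claim follows.
\end{proof}

\section{Discussion}\label{sec:disc}

Our results separate the value of the joint model from the value of maximizing its likelihood. Under Assumption~\ref{ass}, collecting both data types pays off as one would hope, because their precisions add. A conversion method realizes this gain in full, and the joint MLE does not. With complete rankings and strong consensus, the MLE also produces gaps that the true qualities do not have. A gap between fitted qualities is therefore not in itself evidence of a natural funding line.

The scope is limited in several ways. The theorems are asymptotic and require the number of judges to grow, so they do not quantify the effect in a panel as small as the one analyzed by \citet{PE22a}. Theorem~\ref{thm:tiers} is an iterated limit, and its unbounded loss concerns qualities. For ranks we prove only strict inefficiency. The conversion estimator relies on the smooth spread of the qualities, and we make no claim for it when true gaps exist. It remains open to describe the optimal fits when $a$ is not small, and to determine how the tiers affect bootstrap intervals.

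\appendix

\section{Proofs of the Preliminary Lemmas}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Consider one judge. Exchanging labels $u<v$ in a list multiplies its probability by $e^{-\theta D_{uv}}$, where
\[
D_{uv}=A_{uv}+\sum_{u<w<v}(A_{uw}+A_{wv}),\qquad|D_{uv}|\le2(v-u).
\]
Hence permuting a bounded number of labels within distance $m$ of one another changes probabilities by a factor $e^{O(\theta m)}$. This proves the asymptotic equicontinuity of $s_J$. The average probability of being listed is $R/J$, so each object is listed with probability at least $\rho e^{-2\beta}$.

The exchange reverses $A_{uv}$, so $2\E A_{uv}=\E[A_{uv}(1-e^{-\theta D_{uv}})]$. By transitivity, $A_{uv}(A_{uw}+A_{wv})\ge0$ for every $w$. Therefore
\[
\E A_{uv}=\tfrac12\theta\,e^{O(\theta(v-u))}\,\E[A_{uv}D_{uv}].
\]
Averaged over the six relabelings of $u,v,w$, each of $A_{uv}A_{uw}$ and $A_{uv}A_{wv}$ equals $1/3$ if one of the three objects is listed, and $0$ otherwise. It follows that $\E A_{uv}\ge c(v-u)/J$. With Hoeffding's inequality, this proves (i).

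For distinct indices within $o(J)$ of $xJ$, the same relabelings give
\[
\E A_{uv}=\theta\{(s(x)^2+o(1))(v-u)+O(1)\},\qquad
\E[A_{uv}A_{uw}]\to s(x)^2,\qquad\E[A_{uv}A_{u'v'}]\to0.
\]
They also show that $\E A_{uv}^2$ varies by $o(1)$. Thus $\operatorname{Cov}(W_{uv},W_{uw})\to1$, and disjoint pairs are asymptotically uncorrelated. Averaging gives
\[
\operatorname{Cov}(Z_u,Z_v)\to\one\{u=v\},\qquad
\operatorname{Cov}(W_{uv},Z_w)\to\one\{w=v\}-\one\{w=u\}.
\]
So the variables in (ii) are asymptotically uncorrelated. They are normalized sums of bounded contributions from independent judges, and the multivariate central limit theorem gives (ii). Part (iii) follows from (i), (ii) and Chebyshev's inequality.

For (iv), let $N$ be the matrix $(N_{uv})$. The trace of $(NN^\top)^2$ is a sum of $n^4$ products of four entries. Those with four distinct indices have mean $o(1)$, and the other $O(n^3)$ have bounded mean. Hence $\|N\|_{\rm op}=o_P(n)$, while $\|N\|_F=O_P(n)$.

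Cut $\tau$ into $m$ consecutive groups of nearly equal size. Separating pairs in different groups from pairs in the same group,
\[
\Bigl|\sum_{\tau(u)>\tau(v)}N_{uv}\Bigr|\le m^2n\|N\|_{\rm op}+Cnm^{-1/2}\|N\|_F.
\]
As $m$ is arbitrary, the sum is $o_P(n^2)$ uniformly in $\tau$. By antisymmetry, its restriction to $u<v$ is half the difference between its values at $\tau$ and at $\tau_0$, so that is $o_P(n^2)$ too. Finally, $W_{uv}=r_v-r_u+N_{uv}+o(1)$, and
\[
(r_v-r_u)\one\{\tau(u)>\tau(v)\}+(r_u-r_v)_+
=(r_v-r_u)_+\one\{\tau(u)>\tau(v)\}+(r_u-r_v)_+\one\{\tau(v)>\tau(u)\}.
\]
Summing over $u<v$ proves (iv).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:theta}]
At scale $\vartheta$, the distance $d(\Pi,\tau_0)$ is a sum of $R$ independent variables, the $j$th of which has probabilities proportional to $e^{-\vartheta m}$ on $m\in\{0,\dots,J-j\}$ \citep{FV86}. Its variance is therefore of exact order $J^3$, uniformly for $0\le\vartheta\le2\theta$. Put
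\[
f(\beta')=\frac{\ell(\tau_0,p,\beta'/J)-\ell(\tau_0,p,\theta)}{IJ}.
\]
This function is concave, with $f(\beta)=0$ and $f''\le-c$ on $[0,2\beta]$. Also $\E f'(\beta)^2=O(1/(IJ))$. For some $c_\varepsilon>0$, it follows that $f(\beta')\le(|f'(\beta)|-c_\varepsilon)|\beta'-\beta|$ whenever $|\beta'-\beta|\ge\varepsilon\beta$.

Let
\[
\Xi=\frac{IM}J\sum_u\KL(Y_u,p_u)+\frac1{J^2}\sum_{u<v}(-S_{uv})_+.
\]
We have $\KL(Y_u,p_u)\le C(Y_u-p_u)^2$, and $(-S_{uv})_+$ has $L^2$ norm at most $C\sqrt Ie^{-c(v-u)^2/L^2}$. Thus $\E\Xi^2\le C$. By \eqref{eq:kendall}, for all $\tau$ and $q$,
\[
\frac{\ell(\tau,q,\beta'/J)-\ell(\tau_0,p,\theta)}{IJ}\le f(\beta')+\frac{(1+\beta')\Xi}I.
\]
The right side is negative and bounded away from zero on $|\beta'-\beta|\ge\varepsilon\beta$, unless $|f'(\beta)|$ or $\Xi/I$ exceeds a positive constant. By Chebyshev's inequality, that has probability $O(1/(IJ))+O(1/I^2)=o(1/I)$.
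\end{proof}

\section{The Information Bound and Its Attainment}\label{app:bound}

We use Le Cam's third lemma in the following form \citep[Lemma~6.4 and Theorem~6.6]{vdV98}. If $(X_J,dQ_J/dP_J)$ converges in law under $P_J$ to $(X,\Lambda)$ with $\E\Lambda=1$, then $\E_{Q_J}F(X_J)\to\E[F(X)\Lambda]$ for all bounded continuous $F$.

\begin{proof}[Proof of Lemma~\ref{lem:info}]
Let $u_0=k+1$ and $v_0=1/(1+a^2)$. For $t\in[0,b)$, put $m=\lfloor tn/b\rfloor$. Let $P_t$ be the law obtained by moving $u_0$ down $m$ places and reassigning the qualities according to the new ranks.

By \eqref{eq:kendall} and Lemma~\ref{lem:gauss}(ii), the loglikelihood ratio of the rankings is
\[
-\frac1L\sum_{v=u_0+1}^{u_0+m}W_{u_0v}=tZ_{u_0}-\frac{t^2}2+o_P(1).
\]
The scores of $u_0$ contribute $at\xi_{u_0}-a^2t^2/2+o_P(1)$. The other $m$ qualities move by $O(1/J)$ each, for a total divergence of $O(mI/J^2)=o(1)$. Hence
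\[
\log\frac{dP_t}{dP}=\frac{t\Delta_{u_0}-t^2/2}{v_0}+o_P(1).
\]
From any subsequence, extract another along which $(\eta_{u_0}-\Delta_{u_0},\Delta_{u_0})$ converges in law under $P$ to a pair $(X,\Delta)$ in $[-\infty,\infty]\times\mathbb R$. By the third lemma, its limit under $P_t$ has $\Delta\sim N(t,v_0)$. The conditional law of $X$ given $\Delta$ does not depend on $t$.

Relabeling by true rank turns $P_t$ into $P$. By equivariance and the definitions of $Z$ and $\xi$, it turns $(\eta_{u_0},\Delta_{u_0})$ into $(\eta_{u_0+m}+t,\ \Delta_{u_0+m}+t)+o(1)$. So for $u$ uniform in $U$, the pair $(\eta_u-\Delta_u,\Delta_u)$ converges in law to $(X,\Delta-t)$, where $t$ is uniform on $[0,b]$.

As $b\to\infty$, we have $\Delta\in[\sqrt b,b-\sqrt b]$ with probability tending to one. On that event, the conditional law of $\Delta-t$ given $(X,\Delta)$ is uniformly close in total variation to that of $N\sim N(0,v_0)$. For every $H>0$, the limit in the lemma is therefore at least
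\[
\inf_{x}\bigl[\E\min\{(x+N)^2,H\}-\min\{x^2,1\}\bigr].
\]
The expectation increases in $|x|$, so the infimum may be restricted to $|x|\le1$. It tends to $v_0$ as $H\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Part (a) follows from Lemma~\ref{lem:info}, \eqref{eq:average} and Fatou's lemma.

For (b), draw $u$ uniformly from all objects. Write $q_u\approx q'_u$ if $\sqrt I(q_u-q'_u)$ tends to zero in probability and has bounded fourth moment. The local quantities are evaluated at $x=u/J$. The covariance calculation in Appendix~\ref{app:prelim} shows that the choice of a window containing $u$ affects $Z_u$ only by $o_P(1)$.

\emph{Sorting.} Suppose $q_u\approx p_u+\sigma(\alpha_1Z_u+\alpha_2\xi_u)$, with coefficients continuous in $x$ and not both zero. We claim that $q_{(u)}\approx p_u$. Consider
\[
\#\{v:q_v\le p_u\}-u=\sum_v(\one\{q_v\le p_u\}-\one\{v\le u\}).
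\]
The terms with $|v-u|\le bL$ sum to $o_P(L)$, by Lemma~\ref{lem:gauss}(iii) and the symmetry of the normal law. A term is nonzero only if $|v-u|\le CJ|q_v-p_v|$. Averaging over $u$, the other terms therefore have expected absolute sum at most
\[
\frac CJ\sum_v\frac{J^2\,\E(q_v-p_v)^2}{bL}\le\frac{CL}b.
\]
So the count is $u+o_P(L)$. Applying this at $u\pm\lceil\varepsilon J/\sqrt I\rceil$ shows that $\sqrt I(q_{(u)}-p_u)\to0$ in probability. Sorting does not increase the $\ell^4$ distance to $p$, which proves the claim.

\emph{Majority defeats.} Let $c_u=1+\#\{v:S_{uv}<0\}$. Then
\[
\frac{c_u-u}L=\frac1L\sum_{v\ne u}(\one\{W_{uv}<0\}-\one\{v<u\}).
\]
A summand is nonzero with probability at most $Ce^{-c(v-u)^2/L^2}$. Hence the left side has bounded moments, by Minkowski's inequality, and objects outside a long window centered at $u$ are negligible.

Inside the window, $W_{uv}=t_v-t_u-Z_u+(Z_v+N_{uv})+o(1)$. Along subsequences, the bracketed variables have a common centered normal limit, with distribution function $\Psi$. They are asymptotically independent of each other and of $Z_u$. The variables $\one\{W_{uv}<0\}-\Psi(Z_u-t_v+t_u)$ thus have vanishing cross moments, and their average tends to zero in $L^2$. Letting the window grow,
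\[
\frac{c_u-u}L=\int_{\mathbb R}\{\Psi(Z_u-t)-\one\{t<0\}\}\,dt+o_P(1)=Z_u+o_P(1).
\]
So $p_{c_u}\approx p_u+a\sigma Z_u$. Apply the sorting claim to $Y$ and to $(p_{c_u})$. Since $T$ is a permutation,
\[
\check p_u=Y_{(T_u)}\approx p_{T_u}\approx p_{c_u}\approx p_u+a\sigma Z_u.
\]
This proves $\cR_p(\check p)\to\int\sigma_R^2$.

\emph{Weights.} We have $Y_u-\check p_u\approx\sigma(\xi_u-aZ_u)$. By Lemma~\ref{lem:gauss}(iii) and the fourth-moment bound, the average of $(Y_v-\check p_v)^2/\sigma^2$ over a uniformly placed window differs from $1+a^2$ by $o(1)$ in $L^1$.

The groups have size of order $JI^{-1/4}$, which is $o(J)$ and much larger than $L$. Grouping by $T$ therefore differs from grouping by true rank for a vanishing fraction of the objects, and the fourth-moment bound makes their contribution negligible. Up to a negligible remainder, each group by true rank is a union of windows. Since $Y_u-p_u\to0$ in $L^1$, we obtain $w_u=1/(1+a^2)+o_P(1)$.

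Consequently $\tilde p_u\approx p_u+a\sigma\Delta_u$. One more application of the sorting claim gives $p_{\tilde\tau(u)}\approx\tilde p_u$. Thus $(\tilde\tau(u)-u)/L=\Delta_u+o_P(1)$, with bounded fourth moment. As $\Delta_u$ has limiting variance $1/(1+a^2)$, both risks converge to their bounds.
\end{proof}

\end{document}
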